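\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Rna}{\mathcal{R}^{\mathrm{na}}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dist}{\mathsf{d}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Extreme Compressive Sampling Beyond the Covariance:\\ Minimax Rates for All Low-Dimensional Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ arbitrary vectors in the unit ball of $\RR^d$ is seen only through $m$ linear measurements. Their covariance is known to be recoverable even when $m=1$. This paper determines how well one can recover the \emph{entire distribution} of every $q$-dimensional projection of the data, simultaneously and in Wasserstein distance. Whenever $m+q+\log n\le cd$, the minimax risk over non-adaptive designs is, up to universal constants,
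\[
\min\left\{1,\ \sqrt{\frac{qd}{nm}}+\left(\frac{q^2d}{nm^2}\right)^{1/4}+\frac{q}{\sqrt{\ell(m+\ell)}}\right\},\qquad
\ell=q+\log\left(1+\frac{n}{\max\{m,(1+m/q)^{q/2}\}}\right).
\]
Independent random projections attain this rate. Fully adaptive sensing gains at most a constant factor if $q\le2$ or $m$ is bounded, and at most a factor $O(\sqrt{\log(2+m/q)})$ in general. For $m=q=1$ the rate is $(d/n)^{1/4}+1/\log n$. It is also shown that a fixed statistic of the projections can be estimated at polynomial cost if and only if its link function is real analytic.
\end{abstract}

\section{Introduction}

A sensor that records a few linear measurements of a high-dimensional vector discards almost all of it. Azizyan, Krishnamurthy, and Singh~\cite{aks} showed that many such sensors, using independent random projections, still determine the covariance of their vectors. They needed no structural or distributional assumption, and they quantified the cost in samples.

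The covariance is only one summary of a data set. A clustering objective, a classification loss, or the mean output of a neural network depends on the full distribution of the data along a few directions. These directions are usually unknown when the measurements are taken. We ask how much of this information survives extreme compression, and at what price.

Our first result is an estimator for all $q$-dimensional marginals at once. Its error has two parts. One is the square root of $q$ times the noise floor of compressive covariance estimation. The other does not involve $d$. Thus the ambient dimension is paid for only at the level of second moments. For example, with one measurement per vector, all one-dimensional marginals are recovered to Wasserstein error $\epsilon$ from
\[
n=O(d/\epsilon^4)+e^{O(1/\epsilon)}
\]
vectors.

Our second result is a lower bound for all non-adaptive designs, which matches this error in all four parameters $n,m,d,q$ with no logarithmic gap. We also bound protocols that choose each measurement after seeing all earlier ones and may return to earlier vectors. In the extreme regime of bounded $m$, and whenever $q\le 2$, none of them improves on random projections by more than a constant factor.

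These rates are logarithmic in $n$, while the rate for the covariance is polynomial. Our third result locates the boundary. A fixed link function admits polynomial sample complexity exactly when it is real analytic.

The upper bound rests on an unbiased estimator of $e^{\zeta^Tx}$ from a compressed copy of $x$. This estimator is entire in $\zeta$, so Cauchy's formula shows that the resulting deconvolution is localized around the unknown point. A covariance estimate then reduces the set of relevant projections to a net of dimension-free size. The lower bounds hide a factor model or a lattice inside Gaussian noise.

After the setup below, Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:est} constructs the estimator. Sections~\ref{sec:upper} and~\ref{sec:lower} state the results, and Section~\ref{sec:proofs} proves them. The appendices contain standard inequalities and the proofs of the lemmas.

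\subsection{Setup}

Let $x_1,\dots,x_n$ be arbitrary vectors in the unit ball of $\RR^d$. Write $\mu_X$ for their empirical measure and $\Sigma=\frac1n\sum_tx_tx_t^T$. Fix $1\le m,q\le d$.

A \emph{protocol} with budget $m$ draws a random seed. It then repeatedly chooses an index $t$ and a vector $a\in\RR^d$ and is told $a^Tx_t$. Each index may be used at most $m$ times, in any order. The choices may depend measurably on the seed and on all earlier answers. The protocol is \emph{non-adaptive} if they depend on the seed alone. The seed and the answers form the \emph{transcript} $\Pi$, from which the protocol outputs a probability measure $\hat\mu$ on the unit ball. We take protocols to be defined for all real answers.

The design of~\cite{aks} projects each $x_t$ onto an independent uniformly random $m$-dimensional subspace. This is equivalent to observing $(G_t,G_tx_t)$ for independent standard Gaussian matrices $G_t\in\RR^{m\times d}$, and we use the latter form.

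Let $\Ucal=\{U\in\RR^{d\times q}:\|U\|\le1\}$. For a class $\Fcal$ of functions on $\RR^q$, define
\[
\dist_\Fcal(\mu,\nu)=\sup_{f\in\Fcal,\,U\in\Ucal}\left|\int f(U^Tx)\,d(\mu-\nu)\right|,\qquad
\Rcal_n(\Fcal)=\inf_{\text{protocols}}\ \sup_{x_1,\dots,x_n}\EE\,\dist_\Fcal(\hat\mu,\mu_X).
\]
Let $\Rna_n(\Fcal)$ be the same infimum over non-adaptive protocols. Our main class is $\Lip$, the $1$-Lipschitz functions, which we may normalize by $f(0)=0$. By Kantorovich duality, $\dist_\Lip$ is the largest $W_1$ distance between corresponding $q$-dimensional marginals.

Our rates are expressed through
\begin{gather*}
\tau=\frac{d}{nm}+\sqrt{\frac{d}{nm^2}},\qquad \ell_N=q+\log\left(1+\frac nN\right),\qquad N_\star=\max\left\{m,\left(1+\frac mq\right)^{q/2}\right\},\\
\rho(N)=\min\left\{1,\ \sqrt{q\tau}+\frac{q}{\sqrt{\ell_N(m+\ell_N)}}\right\}.
\end{gather*}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. A \emph{frame} is a matrix with $q$ orthonormal columns. The letters $c,C$ denote positive universal constants that may change between occurrences.

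\section{Related Work}\label{sec:related}

Work on independently compressed samples has concentrated on second moments. For vectors in the unit ball, the spectral norm bound of~\cite{aks} is $\sqrt{d\|\Sigma\|/(nm)}+\tau$ up to logarithms, improving on~\cite{kas}. Its lower bounds concern uniformly random projections. Saad-Falcon, Ancelin, and Romberg~\cite{saad} give matching bounds for estimating a leading eigenvector from two adaptive measurements per sample. Blanchard, Ostrovskii, and Saha~\cite{bos} prove an adaptive lower bound of order $dr^2$ for locating an $r$-dimensional subspace in bandit PCA. Step 1 of our lower bound has the same form when $m=1$, for a different observation model. Compressive learning in the sense of~\cite{grib} averages nonlinear features of the data and is a different problem.

With $m=1$ and independent vectors, our model is random coefficient regression. Its nonparametric theory~\cite{beran,hoderlein} treats the dimension as fixed. The recent paper~\cite{cw} studies directions that leave an angular gap. In high dimension, moment methods are standard for mixtures of regressions (see, e.g.,~\cite{dk}). The Hermite moment identity behind Proposition~\ref{prop:exp} is of this familiar kind.

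The distance $\dist_\Lip$ is the projection-robust, or for $q=1$ max-sliced, Wasserstein distance~\cite{paty,nwr}. Sharp rates for \emph{uncompressed} samples are due to Boedihardjo~\cite{boed}. We know of no earlier minimax rate for this loss under compression in high dimension, even for $m=q=1$.

Parts of our rate have analogues in other models. Doss, Wu, Yang, and Zhou~\cite{doss} show that the rate for Gaussian location mixtures with boundedly many components is $(d/n)^{1/4}$ plus a dimension-free term. Our estimator shares their plan of reducing the dimension through second moments first. Vinayak, Kong, Valiant, and Kakade~\cite{vinayak} obtain the rate $\max\{1/m,1/\sqrt{m\log n}\}$ for a population of coins, each tossed $m$ times. Logarithmic Wasserstein rates also arise in additive deconvolution~\cite{dm}.

We borrow several other ideas. Hiding a non-Gaussian marginal in a random direction comes from~\cite{dks}. Its lattice version comes from~\cite{clwe}, and Gaussian smoothing of lattices from~\cite{mr}. Truncating an adaptive protocol when its queries approach the hidden direction is in the spirit of~\cite{simch}. Bounding the trace of the Fisher information follows~\cite{bho}. Our smoothing kernel is a variant of the one in~\cite{ns}.

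\section{The Marginal Estimator}\label{sec:est}

Consider one vector $x$, a standard Gaussian matrix $G\in\RR^{k\times d}$ with rows $a_1,\dots,a_k$, and $y=Gx$. The back-projection $z=G^Ty/k$ is unbiased for $x$. However, $f(U^Tz)$ is biased for $f(U^Tx)$, and averaging over vectors does not help. We correct the bias one frequency at a time. For $\zeta\in\CC^d$ put
\[
\psi(\zeta;a,v)=\sum_{j\ge0}\frac{v^j}{(j!)^2}\,\EE_{g\sim\Ncal(0,I_d)}\left[(\zeta^T(a+ig))^j\right],\qquad
\Psi(\zeta)=\prod_{l=1}^k\psi(\zeta/k;a_l,a_l^Tx).
\]

\begin{proposition}[De-biasing exponentials]\label{prop:exp}
The function $\Psi$ is entire and $\Psi(0)=1$. If $\|x\|\le1$, then
\[
\EE\Psi(\zeta)=e^{\zeta^Tx},\qquad \EE\left|\Psi(\zeta)e^{-\zeta^Tx}\right|^2\le\exp\left(\frac{C\|\zeta\|^2}{k+\|\zeta\|}\right).
\]
\end{proposition}

For a bandwidth $\Omega>0$, let $\phi(\xi)=\prod_{j=1}^q\cos(\pi\sqrt q\,\xi_j/\Omega)$ on the cube $\max_j|\xi_j|\le\Omega/(2\sqrt q)$, and let $\phi=0$ elsewhere. Let $K_\Omega$ be the probability density proportional to $|\hat\phi|^2$. For a compactly supported Lipschitz function $f$, set $f_\Omega=f*K_\Omega$ and
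\begin{equation}\label{eq:T}
T_{f,U}=\operatorname{Re}\ (2\pi)^{-q}\int\widehat{f_\Omega}(\xi)\,\Psi(iU\xi)\,d\xi .
\end{equation}

The full estimator takes as parameters a finite family $\Fcal_0$ of $1$-Lipschitz functions, an accuracy $\epsilon\in(0,1]$, and a noise level $\sigma$. Put $H=\log|\Fcal_0|+q^2/\epsilon^2$.

\medskip\noindent\textbf{Splitting.}
If $m\ge128$, let $k=\lfloor m/2\rfloor$ and give each of the two stages below its own $k$ rows of every $G_t$. Set $\kappa_t=1$ and $\mathcal I=[n]$. If $m<128$, keep only $k=1$ row per vector, draw independent fair bits $\kappa_t$, and set $\mathcal I=\{t:\kappa_t=0\}$. In both cases $k\ge m/128$. Within each stage, $G_t$ and $y_t$ refer to that stage's rows and answers.

\medskip\noindent\textbf{Stage one.}
With weights $b_t=\kappa_t\min\{\|y_t\|^2/k,1\}$, form
\[
\tilde\Sigma=\frac1{nk}\sum_{t:\,b_t>0}b_t\left(\frac{G_t^Ty_ty_t^TG_t}{\|y_t\|^2}-I\right).
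\]
Let $M$ minimize $\lambda_{\max}(\tilde\Sigma-M)$ subject to $M\succeq0$ and $\tr M\le4$. Let $\Ucal_0$ be a maximal $\epsilon$-separated subset of $\Ucal$ in the seminorm $\|M^{1/2}U\|_F$.

\medskip\noindent\textbf{Stage two.}
Let $z_t$ and $T^{(t)}_{f,U}$ be the statistics above for the $t$th vector. For $f\in\Fcal_0$ and $U\in\Ucal_0$, compute
\begin{equation}\label{eq:F}
\hat F(f,U)=\frac1n\sum_{t\in\mathcal I}\left\{f(U^Tz_t)+\operatorname{clip}\left(T^{(t)}_{f,U}-f(U^Tz_t)\right)\right\},
\end{equation}
where clip truncates at $\pm\sigma\sqrt{n/H}$. Extend $\hat F$ to $\Ucal$ by rounding to the nearest point of $\Ucal_0$. Extend it to the target class by rounding to $\Fcal_0$ in the supremum norm on the unit ball. If $m<128$, repeat both stages with the bits complemented and add the two results.

Finally, output a measure $\hat\mu$ minimizing $\sup_{f,U}|\int f(U^Tx)\,d\hat\mu-\hat F(f,U)|$. Since $\mu_X$ is a candidate, this step at most doubles the error.

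\section{Upper Bounds and Consequences}\label{sec:upper}

\begin{theorem}[Upper Bound]\label{thm:upper}
For all $n\ge1$ and $1\le m,q\le d$, there is an estimator based on independent uniformly random $m$-dimensional projections such that, for every data set in the unit ball,
\[
\EE\,\dist_\Lip(\hat\mu,\mu_X)\le C\rho(N_\star).
\]
\end{theorem}

We record some consequences.
\begin{enumerate}
\item One measure $\hat\mu$ serves every Lipschitz statistic of every $q$ linear forms. The statistic can therefore be chosen after acquisition. In particular, minimizing a loss $f(U^Tx)$, $f\in\Lip$, under $\hat\mu$ gives expected excess loss at most $2C\rho(N_\star)$ on the uncompressed data.
\item For $m=1$, the rate is $\min\{1,(q^2d/n)^{1/4}+q/\log(2n)\}$.
\item For $q=1$ and $\epsilon\le1/\sqrt m$, error $\epsilon$ is reached with
\[
n=O\left(\frac{d}{m^2\epsilon^4}\right)+m\exp\left(O\left(\min\left\{\frac1\epsilon,\frac1{m\epsilon^2}\right\}\right)\right).
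\]
The cost of the dimension and the cost of fine resolution add. They do not multiply.
\end{enumerate}

The exponential term disappears for analytic statistics. For $f:\RR^q\to\RR$ and $B>0$, write $f_B(s)=f(Bs)$.

\begin{theorem}[Analytic Links]\label{thm:analytic}
Let $f$ be real analytic on $\RR^q$ and let $m=1$. For every $B>0$ there are $K,\beta>0$ such that $\Rna_n(\{f_B\})\le\epsilon$ for all $d\ge q$, $\epsilon\in(0,1)$, and $n\ge K(d\epsilon^{-4}+\epsilon^{-\beta})$.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}[Lower Bounds]\label{thm:lower}
There is a universal $c_*>0$ such that, if $m+q+\log n\le c_*d$, then
\[
\Rna_n(\Lip)\ge c\rho(N_\star)\qquad\text{and}\qquad\Rcal_n(\Lip)\ge c\rho(m).
\]
\end{theorem}

Together with Theorem~\ref{thm:upper}, this gives our main conclusion.

\begin{corollary}[Minimax Rates]\label{cor:main}
If $m+q+\log n\le c_*d$, then $\Rna_n(\Lip)\asymp\rho(N_\star)$ and
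\[
\Rcal_n(\Lip)\le\Rna_n(\Lip)\le C\sqrt{\log(2+m/q)}\ \Rcal_n(\Lip).
\]
If in addition $q\le2$, or $m=O(q)$, or $n\ge N_\star^2$, then $\Rcal_n(\Lip)\asymp\rho(N_\star)$.
\end{corollary}

Theorem~\ref{thm:analytic} has a converse, which holds even when half of each vector is measured adaptively.

\begin{theorem}[Analyticity Is Necessary]\label{thm:converse}
Let $f:\RR^q\to\RR$ be locally Lipschitz. Suppose that for every $B>0$ there are $K,\beta>0$ such that, with budget $m=\lfloor d/2\rfloor$, we have $\Rcal_n(\{f_B\})\le\epsilon$ for all $d\ge2q$, $\epsilon\in(0,1)$, and $n\ge K(d/\epsilon)^\beta$. Then $f$ is real analytic on $\RR^q$.
\end{theorem}

Thus moments and the logistic loss can be estimated uniformly over directions at polynomial cost. The hinge, absolute, and Huber losses cannot. The obstruction lies in the dependence on $\epsilon$, and it appears already in dimension $O(\log(1/\epsilon))$.

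\section{Proofs}\label{sec:proofs}

The lemmas in this section are proved in Appendix~\ref{app:lemmas}. The labels (D1)--(D6) refer to the standard inequalities in Appendix~\ref{app:dev}.

\subsection{Preliminary Tools}

\begin{fact}\label{fact:bp}
Write $x=\|x\|\bar x$ with $\|\bar x\|=1$, and let $R=\|G\bar x\|$. Then $R^2\sim\chi^2_k$ and $G^Ty=\|x\|R(R\bar x+g)$, where $g\sim\Ncal(0,I-\bar x\bar x^T)$ is independent of $R$. In particular, for $\|x\|\le 1$ and $U\in\Ucal$,
\begin{equation}\label{eq:bp}
\|U^T(z-x)\|\le|R^2/k-1|+R\|U^Tg\|/k .
\end{equation}
\end{fact}
This holds because $G\bar x$ and $G(I-\bar x\bar x^T)$ are independent.

\begin{fact}\label{fact:post}
Run a protocol on independent random vectors $\gamma_1,\dots,\gamma_n$. Let $P_t$ be the projection onto the span of the queries to $\gamma_t$. Given $\Pi$, the vectors remain independent. If they are standard Gaussian, then $\gamma_t$ has conditional law $\Ncal(P_t\gamma_t,I-P_t)$, and adaptively chosen orthonormal queries have independent standard Gaussian answers.
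\end{fact}
This follows by induction, since each step reveals a linear functional of one vector, chosen as a function of the past.

\begin{fact}\label{fact:mono}
If $n'$ is a multiple of $n$, then $\Rcal_{n'}(\Fcal)\le\Rcal_n(\Fcal)$ and $\Rna_{n'}(\Fcal)\le\Rna_n(\Fcal)$.
\end{fact}
Indeed, one can run a protocol on blocks of $n$ vectors and average the outputs.

We also use the characterization of analyticity by the FBI transform.

\begin{theorem}[Bros--Iagolnitzer; see {\cite[Section V.2]{bch}}]\label{thm:fbi}
A compactly supported continuous function $f$ on $\RR^q$ is real analytic near $b_0$ if and only if there are $C',c'>0$ such that, for all $b$ near $b_0$ and all $\xi\in\RR^q$,
\[
\left|\int f(v)\,e^{i\xi^T(b-v)-\|\xi\|\|b-v\|^2}dv\right|\le C'e^{-c'\|\xi\|}.
\]
\end{theorem}

\subsection{Proof of Proposition~\ref{prop:exp}}

For fixed $(a,v)$, the $j$th term of $\psi$ is a polynomial in $\zeta$ of modulus at most $(|v|\|\zeta\|(\|a\|+2\sqrt j))^j/(j!)^2$. So $\psi$ is entire, and it equals $1$ at the origin. For independent standard Gaussian vectors $a,g$,
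\[
\EE\exp\left(s\,a^Tx+t\,\zeta^T(a+ig)\right)=\exp\left(s^2\|x\|^2/2+st\,\zeta^Tx\right).
\]
Comparing the coefficients of $s^jt^j$ shows that the $j$th term of $\psi(\zeta;a,a^Tx)$ has mean $(\zeta^Tx)^j/j!$.

The real and imaginary parts of $\zeta^T(a+ig)$ are $\Ncal(0,\|\zeta\|^2)$, and a standard Gaussian has $L^p$ norm at most $\sqrt p$. By Jensen and Cauchy--Schwarz, the $j$th term has $L^2$ norm at most
\[
\frac{(2\sqrt j)^j(4\sqrt j\|\zeta\|)^j}{(j!)^2}\le\frac{(22\|\zeta\|)^j}{j!}.
\]
Hence the series converges in $L^2$, $\EE\psi=e^{\zeta^Tx}$, and
\[
\EE|\psi e^{-\zeta^Tx}|^2\le1+e^{2\|\zeta\|}\left(e^{22\|\zeta\|}-1\right)^2\le\exp\left(\frac{C\|\zeta\|^2}{1+\|\zeta\|}\right).
\]
Now replace $\zeta$ by $\zeta/k$ and multiply over the $k$ independent rows. \qed

\subsection{Upper Bounds}

Three lemmas describe the statistic~\eqref{eq:T} and the two stages.

\begin{lemma}[Deconvolution]\label{lem:deconv}
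Let $f$ be $1$-Lipschitz with compact support, $U\in\Ucal$, and $\|x\|\le1$. Then
\[
|\EE T_{f,U}-f(U^Tx)|\le\frac{\pi q}\Omega,\qquad\operatorname{Var}T_{f,U}\le\frac{4^q}{\Omega^2}\exp\left(\frac{C\Omega^2}{k+\Omega}\right).
\]
\end{lemma}

\begin{lemma}[Covariance envelope]\label{lem:env}
There is a random variable $\hat\tau\ge0$ with $\EE\hat\tau\le C\tau$ such that $\Sigma\preceq C(M+\hat\tau I)$.
\end{lemma}

\begin{lemma}[Aggregation]\label{lem:agg}
Let $\sigma\ge\sqrt{q/m}$ and $H\le n$. In~\eqref{eq:F}, use any statistics $T_{f,U}$ of $(G,y)$ that satisfy $|\EE T_{f,U}-f(U^Tx)|\le\epsilon$ and $\EE(T_{f,U}-f(U^Tx))^2\le\sigma^2$ for all $f\in\Fcal_0$, $U\in\Ucal$, and $\|x\|\le1$. Then
\[
\EE\sup_{f\in\Fcal_0,\,U\in\Ucal}\Big|\hat F(f,U)-\frac1n\sum_tf(U^Tx_t)\Big|\le C\left(\sqrt{q\tau}+\epsilon+\sigma\sqrt{H/n}\right).
\]
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}:}
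The point mass at the origin has error at most $1$, so it suffices to attain the other argument of the minimum. Write $\ell=\ell_{N_\star}$ and $\lambda=\delta\ell$, where $\delta$ is a small universal constant chosen below.

Suppose first that $\lambda<4q$. Then $q/\sqrt{\ell(m+\ell)}\ge c\min\{1,\sqrt{q/m}\}$, and no correction is needed. Use all $m$ rows and take $\hat F(f,U)=\frac1n\sum_tf(U^Tz_t)$. By~\eqref{eq:bp}, its uniform error is at most
\[
\frac1n\sum_t\left|\frac{R_t^2}m-1\right|+\frac1m\Big(\frac1n\sum_tR_t^2\Big)^{1/2}\Big(\frac qn\Big\|\sum_tg_tg_t^T\Big\|\Big)^{1/2}.
\]
By (D2), the expectation is at most $C\sqrt{(q/m)(1+d/n)}\le C(\sqrt{q/m}+\sqrt{q\tau})$.

Now suppose that $\lambda\ge4q$. Set $\Omega=\sqrt{\lambda(m+\lambda)}$ and $\epsilon=\pi q/\Omega<1$. We build $\Fcal_0$ by the usual entropy argument. Take an $\epsilon$-net of the unit ball of $\RR^q$ that contains the origin and has at most $(3/\epsilon)^q$ points. Joining points at distance at most $2\epsilon$ gives a connected graph. For $f\in\Lip$, the integer $\lfloor f/\epsilon\rfloor$ has at most $7$ possible increments along each edge of a spanning tree. Two functions with the same increments differ by at most $3\epsilon$ on the ball.

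Choose one function for each pattern of increments and truncate it at $\pm(2-\|s\|)_+$. This leaves it $1$-Lipschitz and unchanged on the ball, and makes its support compact. The resulting family has $\log|\Fcal_0|\le2(\Omega/q)^q$. Therefore
\[
H\le2\left(\frac\lambda q\right)^q\left(1+\frac m\lambda\right)^{q/2}+\lambda(m+\lambda)\le3e^{2\lambda}N_\star .
\]
Since $\Omega\ge\lambda$, we have $\Omega^2/(k+\Omega)\le C\lambda$. Also $\sqrt{q/m}\le\epsilon(1+\lambda)$. By Lemma~\ref{lem:deconv}, we may thus take $\sigma=\epsilon e^{C\lambda}$, with $C$ independent of $\delta$. For small $\delta$,
\[
n/N_\star=e^{\ell-q}-1\ge e^{\ell/2}=e^{\lambda/(2\delta)},
\]
so $H\le n$ and $\sigma\sqrt{H/n}\le\epsilon$. Lemma~\ref{lem:agg} gives error $C(\sqrt{q\tau}+\epsilon)$, and $\epsilon\le(\pi/\delta)q/\sqrt{\ell(m+\ell)}$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:analytic}:}
Here $C'$ denotes constants depending on $f,B,q$. Rescale $f_B$ and modify it outside the unit ball so that it is $1$-Lipschitz, and let $\Fcal_0$ consist of this function.

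The original function extends holomorphically to a product of Bernstein ellipses around $[-1,1]^q$, so its Chebyshev coefficients decay geometrically. Truncation gives a polynomial $p$ of degree at most $J=\lceil C'\log(2/\epsilon)\rceil$ with uniform error at most $\epsilon$ on the ball. The absolute values of its monomial coefficients sum to at most $e^{C'J}$.

Let $T_{f,U}=p(\nabla_\zeta)\Psi(U\zeta)|_{\zeta=0}$. Apply Cauchy's formula on the polydisc of radius $J$, noting that $\alpha!\le J^{|\alpha|}$ for $|\alpha|\le J$. By Proposition~\ref{prop:exp}, $T_{f,U}$ has mean $p(U^Tx)$ and $L^2$ norm at most $e^{C'J}$. For $n\ge q^2/\epsilon^2$, Lemma~\ref{lem:agg} bounds the risk by $C'(\sqrt\tau+\epsilon+\epsilon^{-C'}/\sqrt n)$. The claim follows after rescaling $\epsilon$. \qed

\subsection{Lower Bounds}

We use random data sets that leave the unit ball with small probability. For any event $\mathcal V$ on which they stay inside it, the worst-case risk is at least $\EE[1_{\mathcal V}\dist_\Fcal(\hat\mu,\mu_X)]$. The first lemma limits what a protocol can learn about a factor model.

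\begin{lemma}[Hidden factors]\label{lem:factor}
Let $r\le d$. Let $S\in\RR^{d\times r}$ and $g_t\in\RR^d$ be standard Gaussian, and let $u_t\sim\Ncal(0,I_r)$ be conditioned on $\|u_t\|^2\le2r$, all independently. Suppose that a protocol with budget $m$ measures $w_t=Su_t/\sqrt r+g_t$, $t\le n$, and returns a rank $r$ orthogonal projection $\hat P$. Then
\[
\EE\|\hat PS\|_F^2\le2r^2+Cnm\min\{m,r\}/r .
\]
\end{lemma}

In expectations below, $s$ is standard Gaussian in $\RR^q$. Call $h:\RR^q\to[0,3^q]$ \emph{$\eta$-hidden} if $\EE h(s)=1$ and
\[
|\EE h(v+\Gamma s)-1|\le\eta\qquad\text{for all }v\in\RR^q\text{ and all symmetric }\Gamma\succeq I/2 .
\]
For a frame $V\in\RR^{D\times q}$, let $Q_V$ be the law with density $h(V^T\gamma)$ relative to $\Ncal(0,I_D)$. Say that an orthogonal projection $P$ \emph{sees} $V$ if $V^T(I-P)V\not\succeq I/4$. If $P$ does not see $V$, then for standard Gaussian $\gamma$,
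\begin{equation}\label{eq:blind}
\left|\EE[h(V^T\gamma)\mid P\gamma]-1\right|\le\eta .
\end{equation}
For a fixed $P$ of rank at most $D/2$ and a uniformly random $V$,
\begin{equation}\label{eq:rare}
\PP(P\text{ sees }V)\le2\cdot9^qe^{-cD},\qquad Q_V(\|\gamma\|>2\sqrt D)\le3^qe^{-D/2}.
\end{equation}
For the first bound, fix a unit vector $u$. The variable $\|(I-P)Vu\|^2$ has mean $1-\operatorname{rank}(P)/D\ge1/2$. By concentration on the sphere, it deviates by more than $1/8$ with probability at most $2e^{-cD}$. A union bound over a $1/4$-net of size $9^q$ gives the claim. The second bound follows from (D6) and $h\le3^q$.

\begin{lemma}[Hidden frame]\label{lem:frame}
There is a universal $c_0>0$ with the following property. Let $2m\le D$ and $q+\log n\le c_0D$. Let $h$ be $\eta$-hidden, with $\eta\le1/2$ and $n\eta^2\le c_0D$. Let $\varphi$ be $1$-Lipschitz and put $\Delta=|\EE\varphi(s)(h(s)-1)|$. Suppose that a protocol with budget $m$ returns a continuous function $\hat F$ on the frames of $\RR^D$. Then for some data with $\max_t\|\gamma_t\|\le2\sqrt D$,
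\[
\EE\sup_W\Big|\hat F(W)-\frac1n\sum_t\varphi(W^T\gamma_t)\Big|\ge\frac{\Delta-\eta}4-Cq\sqrt{\frac Dn}.
\]
\end{lemma}

\begin{lemma}[Lattice perturbation]\label{lem:lattice}
Let $\omega\ge\sqrt{60q}$ and $\eta=6e^{-\omega^2/16}$. There are an $\eta$-hidden $h$, a number $\bar\varphi\ge q/(4e\omega)$, and a $1$-Lipschitz $\varphi:\RR^q\to[0,2\bar\varphi]$ with $\varphi(0)=0$ such that $\EE\varphi(s)(1-h(s))\ge\bar\varphi/4$.
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}:}
Let $A$ be a universal constant, large enough for Steps 1--3. We choose $c_*$ afterwards, small in terms of $A$.

\medskip\noindent\emph{Step 1: the term $\sqrt{q\tau}$.}
In this step assume only that $m\le c_*d$ and $A^2/d\le\tau\le1/q$. Then $d\ge A^2$ and $n\le4d^3$. Put $r=\lceil A/\tau\rceil$. Since $\tau\ge d/(nm)$, we have $Aq\le r\le\min\{2d,n\}/A$.

Take $x_t=w_t/(7\sqrt d)$ with $w_t$ as in Lemma~\ref{lem:factor}. These vectors lie in the unit ball on the event $\mathcal V=\{\|S\|\le3\sqrt d,\ \max_t\|g_t\|\le2\sqrt d\}$. By (D6), $\PP(\mathcal V^c)\le(n+1)e^{-d/2}\le1/A$.

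Let $P$ be a rank $r$ projection and $U$ a uniformly random frame in its range. Then $\EE_U\|U^Tx\|=\kappa\|Px\|$, where $\kappa=\EE\sqrt b$ and $b\sim\mathrm{Beta}(\frac q2,\frac{r-q}2)$. H\"older's inequality gives $\kappa\ge(\EE b)^{3/2}(\EE b^2)^{-1/2}\ge\sqrt{q/(3r)}$. Let $\hat P$ maximize $\int\|Px\|\,d\hat\mu$, and let $P_S$ project onto the range of $S$. Since the norm is $1$-Lipschitz,
\begin{equation}\label{eq:regret}
2\,\dist_\Lip(\hat\mu,\mu_X)\ge\frac{\kappa}{7\sqrt d}\cdot\frac1n\sum_t\left(\|P_Sw_t\|-\|\hat Pw_t\|\right).
\end{equation}

The constants in the next two estimates do not depend on $A$. Jensen's inequality in $g_t$ and the bound $\EE\|w_t\|^2\le2d$ give
\[
\EE[1_{\mathcal V}\|P_Sw_t\|]\ge\EE\|Su_t\|/\sqrt r-\sqrt{2d/A}\ge c\sqrt d-\sqrt{2d/A}.
\]
One of the two summands of $\tau$ is at least $A/(2r)$, so $nm\min\{m,r\}/r\le2rd/A$. Lemma~\ref{lem:factor} therefore gives $\EE\|\hat PS\|_F^2\le Crd/A$. By Cauchy--Schwarz and (D2),
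\[
\EE\frac1n\sum_t\|\hat Pw_t\|\le\EE\left[\frac{\|\hat PS\|_F\,\|\sum_tu_tu_t^T\|^{1/2}}{\sqrt{nr}}+\sqrt{\frac rn}\,\Big\|\sum_tg_tg_t^T\Big\|^{1/2}\right]\le C\sqrt{\frac dA}.
\]
For large $A$, inequality~\eqref{eq:regret} yields $\Rcal_n(\Lip)\ge c\sqrt{q/r}\ge c\sqrt{q\tau/(2A)}$.

\medskip\noindent\emph{Step 2: the resolution term with $N=m$.}
Write $\ell=\ell_m$. Apply Lemma~\ref{lem:lattice} with $\omega^2=A\ell$, and put $D=\lceil A(m+\ell)\rceil\le d$. Since $n\le me^\ell$, some multiple $n'$ of $n$ lies in $[A^3me^\ell,2A^3me^\ell]$. For large $A$,
\[
q+\log n'\le c_0D,\qquad n'\eta^2\le72A^3me^{\ell-A\ell/8}\le c_0D .
\]
Moreover $\Delta\ge q/(16e\sqrt{A\ell})$. In comparison, $\eta=6e^{-A\ell/16}$, and $q\sqrt{D/n'}\le2q/(A\sqrt\ell)$ because $D\le4Am\ell$ and $\ell^2\le e^\ell$. So the bound of Lemma~\ref{lem:frame} for $n'$ vectors is at least $\Delta/8$. Embed the data as $x_t=\gamma_t/(2\sqrt D)$, padded with zeros, and use Fact~\ref{fact:mono}:
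\begin{equation}\label{eq:step2}
\Rcal_n(\Lip)\ge\frac{\Delta}{16\sqrt D}\ge\frac{cq}{\sqrt{\ell_m(m+\ell_m)}}.
\end{equation}

\medskip\noindent\emph{Step 3: the resolution term with $N_1=(1+m/q)^{q/2}$, for non-adaptive protocols.}
Write $\ell=\ell_{N_1}$ and $N=\lceil N_1\rceil$. Apply Lemma~\ref{lem:lattice} with $\omega^2=A\ell$, and put $D=\lceil A^2(m+\ell)\rceil\le d-q$. Choose a multiple $n'$ of $n$ in $[ANe^\ell,2ANe^\ell]$. Since $N_1\le e^{m/2}$, we have $\log n'\le\log(4A)+m/2+\ell$.

By comparing volumes, the ball of radius $\sqrt D$ in $\RR^q$ contains points $p_1,\dots,p_N$ at mutual distance at least $A\sqrt q$. Draw a frame $V\in\RR^{D\times q}$, bits $\iota_1,\dots,\iota_N$, and labels $j_1,\dots,j_{n'}\in[N]$, all uniformly and independently. Draw $\gamma_t$ from $Q_V$ if $\iota_{j_t}=1$, and from $\Ncal(0,I_D)$ otherwise. Set $x_t=(p_{j_t},\gamma_t,0)/(3\sqrt D)$. By~\eqref{eq:rare}, the event $\mathcal V$ that all $x_t$ lie in the unit ball has probability at least $7/8$.

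Let $U^T=(I_q,V^T,0)/\sqrt2$, so that $3\sqrt{2D}\,U^Tx_t=p_{j_t}+V^T\gamma_t$. Define
\[
\varphi_j(v)=\min\left\{\varphi(v-p_j),\left(A\sqrt q/2-\|v-p_j\|\right)_+\right\},\qquad\theta_j(\nu)=\int\varphi_j(3\sqrt{2D}\,U^Tx)\,d\nu .
\]
The $\varphi_j$ are $1$-Lipschitz and vanish outside disjoint open balls. Every signed sum of them is therefore $1$-Lipschitz, and
\begin{equation}\label{eq:l1}
\sum_j|\theta_j(\hat\mu)-\theta_j(\mu_X)|\le3\sqrt{2D}\,\dist_\Lip(\hat\mu,\mu_X).
\end{equation}

Put $\vartheta_0=\EE\varphi(s)/N$ and $\vartheta_1=\EE\varphi(s)h(s)/N$, so that $\vartheta_0-\vartheta_1\ge\bar\varphi/(4N)$. Given $V$ and the bits, the variable $\frac1{n'}\sum_{t:j_t=j}\varphi(V^T\gamma_t)$ has mean $\vartheta_{\iota_j}$ and variance at most $4\bar\varphi^2/(n'N)$. A vector contributes equally to these variables and to the $\theta_j(\mu_X)$ unless $\|V^T\gamma_t\|>A\sqrt q/4$. Hence, for large $A$,
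\begin{equation}\label{eq:fluct}
\EE\sum_j|\theta_j(\mu_X)-\vartheta_{\iota_j}|\le2\bar\varphi\sqrt{N/n'}+4\bar\varphi\,3^q\,\PP(\|s\|>A\sqrt q/4)\le\bar\varphi/64 .
\end{equation}

Guess $\iota_j$ by rounding $\theta_j(\hat\mu)$ to $\vartheta_0$ or $\vartheta_1$. Let $P_t$ project onto the span of the $\gamma$-parts of the queries to $x_t$. Because the protocol is non-adaptive, these projections are independent of $V$. By~\eqref{eq:rare}, with probability at least $7/8$ none of them sees $V$.

On that event, condition on $V$, the seed, the labels, and the other bits. By~\eqref{eq:blind}, the KL divergence between the transcripts for $\iota_j=1$ and $\iota_j=0$ is at most $\eta^2\,\#\{t:j_t=j\}$. By Pinsker's inequality, the expected total variation distance is at most $1/8+\sqrt{n'\eta^2/N}\le1/4$. So each guess is wrong with probability at least $3/8$, and is wrong while $\mathcal V$ holds with probability at least $1/4$.

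It follows that $\EE[1_{\mathcal V}\sum_j|\theta_j(\hat\mu)-\vartheta_{\iota_j}|]\ge\bar\varphi/32$. With~\eqref{eq:l1}, \eqref{eq:fluct}, and Fact~\ref{fact:mono},
\begin{equation}\label{eq:step3}
\Rna_n(\Lip)\ge\frac{c\bar\varphi}{\sqrt D}\ge\frac{cq}{\sqrt{\ell_{N_1}(m+\ell_{N_1})}}.
\end{equation}

\medskip\noindent\emph{Step 4: the remaining values of $\tau$.}
By~\eqref{eq:step2} and~\eqref{eq:step3}, it suffices to show that $\Rcal_n(\Lip)\ge c\min\{1,\sqrt{q\tau}\}$ outside the range of Step 1. If $\tau>1/q$, double $n$ until $\tau\le1/q$. Then $\tau>1/(2q)\ge A^2/d$, so Step 1 and Fact~\ref{fact:mono} give $\Rcal_n(\Lip)\ge c$.

If $\tau<A^2/d$, then $1\le(d/m)^3<A^4n/m$. Thus $m\tau=d/n+\sqrt{d/n}\le Ce^{-L/3}$, where $L=\log(1+n/m)$. Consequently
\[
\tau\,\ell_m(m+\ell_m)/q\le q\tau+2m\tau(1+L)^2\le C,
\]
and~\eqref{eq:step2} already gives the required bound. \qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:main}:}
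We have $0\le\ell_m-\ell_{N_\star}\le\log(N_\star/m)\le\frac q2\log(1+m/q)\le m/2$. Hence $m+\ell_m\le2(m+\ell_{N_\star})$ and $\ell_m\le C\log(2+m/q)\,\ell_{N_\star}$. If $q\le2$, then $N_\star\le2m$. If $n\ge N_\star^2$, then $\log(1+n/N_\star)\ge\frac12\log(1+n)$. In both cases $\ell_m\le2\ell_{N_\star}$. Now apply Theorems~\ref{thm:upper} and~\ref{thm:lower}. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:converse}:}
Fix $B\ge8$, and let $\tilde f$ be a compactly supported Lipschitz function equal to $f$ on the ball of radius $B$. Let $\|b\|\le B/4$ and let $\xi\in\RR^q$ be large. Put $D=2\lceil\|\xi\|/2\rceil$ and $d=D+1$, so that $m=D/2$. For $\|\gamma_t\|\le2\sqrt D$ and a frame $W$, set
\[
x_t=\left(\frac12,\frac{\gamma_t}{4\sqrt D}\right),\qquad U^T=\frac1B\left(2b,\ \frac{4\sqrt D}{\sqrt{2\|\xi\|}}W^T\right),\qquad\varphi(v)=\tilde f\left(b+\frac v{\sqrt{2\|\xi\|}}\right).
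\]
Then $\|x_t\|\le1$, $U\in\Ucal$, and $f_B(U^Tx_t)=\varphi(W^T\gamma_t)$. For large $\xi$, the function $\varphi$ is $1$-Lipschitz.

Let $w=\xi/\sqrt{2\|\xi\|}$. The functions $1+\sin(w^Tv)$ and $(1+\cos(w^Tv))/(1+e^{-\|\xi\|/4})$ are both $\eta$-hidden with $\eta=2e^{-\|\xi\|/16}$. Take $n=\lceil e^{\delta\|\xi\|}\rceil$ with $\delta=\min\{c_0/2,1/16\}$. For large $\xi$, Lemma~\ref{lem:frame} applies to both functions, and the hypothesis bounds the risk by $d(K/n)^{1/\beta}$. In both cases,
\[
\Delta\le\eta+4d(K/n)^{1/\beta}+Cq\sqrt{D/n}.
\]
Since $\tilde f$ is bounded, $\EE\varphi(s)e^{-iw^Ts}$ therefore decays exponentially in $\|\xi\|$, uniformly in $b$. After multiplication by $(\pi/\|\xi\|)^{q/2}$, this is the integral in Theorem~\ref{thm:fbi} for $\tilde f$. That integral is also bounded for small $\xi$. So $f$ is analytic on $\{\|b\|<B/4\}$, and $B$ was arbitrary. \qed

\section{Conclusions}

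Extreme compression preserves the distribution of the data along all low-dimensional subspaces at once. We determined the exact order of the error for non-adaptive designs, showed that adaptivity changes it little or not at all, and characterized the link functions that can be estimated at polynomial cost.

Three matters remain open. The lower bounds assume $m+q+\log n\le c_*d$. When $q\ge3$, $m\gg q$, and $n<N_\star^2$, the adaptive risk is determined only up to a factor $\sqrt{\log(2+m/q)}$. Finally, our estimator searches over nets, and we make no claim about its computational efficiency.

\appendix
\section{Deviation Bounds}\label{app:dev}

Where no other source is given, see~\cite{blm,vershynin}.
\begin{itemize}
\item[(D1)] \emph{Bernstein.} Consider at most $e^H$ sums, $H\ge1$, each of at most $n$ independent centered variables with $\EE|Y_t|^p\le\frac{p!}2v^2b^{p-2}$ for all integers $p\ge2$. Then $\EE\max|\frac1n\sum_tY_t|\le C(v\sqrt{H/n}+bH/n)$.
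\item[(D2)] If $v_1,\dots,v_n\in\RR^p$ are independent, with sub-Gaussian norms bounded by a universal constant, then $\EE\|\sum_t(v_tv_t^T-\EE v_tv_t^T)\|\le C(\sqrt{np}+p)$. Hence $\EE\|\sum_tv_tv_t^T\|\le C(n+p)$. This is (D1) on a net of the sphere.
\item[(D3)] For independent symmetric matrices, $\EE\tr\exp(\sum_tZ_t)\le\tr\exp(\sum_t\log\EE e^{Z_t})$~\cite{tropp}.
\item[(D4)] \emph{Sudakov.} If $\mathcal T$ is an $\epsilon$-separated subset of a Euclidean space and $g$ is standard Gaussian, then $\epsilon\sqrt{\log|\mathcal T|}\le C\,\EE\sup_{v\in\mathcal T}\langle v,g\rangle$.
\item[(D5)] Let $\gamma_t$ be i.i.d., $\varphi$ be $1$-Lipschitz on $\RR^q$, and $\varepsilon_t$ be independent and uniform on $\{\pm1\}^q$. Symmetrization and vector contraction~\cite{maurer} give
\[
\EE\sup_{\|W\|\le1}\Big|\sum_t\left(\varphi(W^T\gamma_t)-\EE\varphi(W^T\gamma_t)\right)\Big|\le C\,\EE\Big\|\sum_t\gamma_t\varepsilon_t^T\Big\|_*\le Cq\sqrt{n\,\EE\|\gamma_1\|^2}.
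\]
\item[(D6)] For standard Gaussian $g\in\RR^p$ and $S\in\RR^{p\times r}$, both $\PP(\|g\|>\sqrt p+u)$ and $\PP(\|S\|>\sqrt p+\sqrt r+u)$ are at most $e^{-u^2/2}$. Also $\PP(\|g\|^2<p/2)\le e^{-p/16}$. Under any Gaussian law with covariance $\preceq I$, the Poincar\'e inequality $\operatorname{Var}F\le\EE\|\nabla F\|^2$ holds.
\end{itemize}

\section{Proofs of Technical Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:deconv}}

The function $\phi$ is supported in the ball of radius $\Omega/2$, so $\widehat{K_\Omega}$ is supported in the ball of radius $\Omega$. By Plancherel's theorem,
\[
\int\|v\|^2K_\Omega(v)\,dv=\frac{\int\|\nabla\phi\|^2}{\int\phi^2}=\frac{\pi^2q^2}{\Omega^2}.
\]
Hence $f_\Omega$ is $1$-Lipschitz and $\sup|f_\Omega-f|\le\pi q/\Omega$. Put $s_0=U^Tx$. Proposition~\ref{prop:exp} and Fourier inversion give $\EE T_{f,U}=f_\Omega(s_0)$, which proves the first claim.

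The function $\Theta(\zeta)=\Psi(U\zeta)e^{-\zeta^Ts_0}$ is entire on $\CC^q$, and $\Theta(0)=1$. Let $d\zeta$ denote the uniform probability measure on the unit sphere of $\CC^q$. For $\|\xi\|\le\Omega$, Cauchy's formula in the ball~\cite[Section 3.2]{rudin} gives
\[
\Theta(i\xi)=\int\frac{\Theta(4\Omega\zeta)\,d\zeta}{(1-i\xi^T\bar\zeta/(4\Omega))^q}=\sum_{j\ge0}\binom{q+j-1}j(4\Omega)^{-j}\int\Theta(4\Omega\zeta)(i\xi^T\bar\zeta)^j\,d\zeta .
\]
The term $j=0$ equals $\Theta(0)=1$. Substituting $\Psi(iU\xi)=e^{i\xi^Ts_0}\Theta(i\xi)$ in~\eqref{eq:T}, we obtain
\[
T_{f,U}-f_\Omega(s_0)=\operatorname{Re}\sum_{j\ge1}\binom{q+j-1}j(4\Omega)^{-j}\int\Theta(4\Omega\zeta)\,(\bar\zeta^T\nabla)^jf_\Omega(s_0)\,d\zeta .
\]
By Bernstein's inequality for band-limited functions, differentiation in a real unit direction multiplies the supremum norm by at most $\Omega$. Splitting $\zeta$ into real and imaginary parts and using the Lipschitz bound for the first derivative gives $|(\bar\zeta^T\nabla)^jf_\Omega|\le2^j\Omega^{j-1}$. Since $\sum_{j\ge0}\binom{q+j-1}j2^{-j}=2^q$,
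\[
|T_{f,U}-f_\Omega(s_0)|\le\frac{2^q}\Omega\int|\Theta(4\Omega\zeta)|\,d\zeta .
\]
Square this, take expectations, and apply Proposition~\ref{prop:exp}. \qed

\subsection{Proof of Lemma~\ref{lem:env}}

Use the notation of Fact~\ref{fact:bp}. Let $Z$ and $E$ be the $d\times n$ matrices with columns $\sqrt{b_t/(nk)}\,R_t\bar x_t$ and $\sqrt{b_t/(nk)}\,g_t$. Let $B=\frac1{nk}\sum_tb_t\bar x_t\bar x_t^T$, and let $\EE'$ denote expectation given all $R_t$ and $\kappa_t$. Then
\[
\tilde\Sigma=ZZ^T-B+(ZE^T+EZ^T)+(EE^T-\EE'EE^T).
\]
Since $b_t\le1$, the last term has expected norm at most $C\tau$ by (D2).

Let $P$ project onto the row space of $Z$, which has dimension at most $d$. For unit vectors $u,v$, the variable $u^TEv$ is conditionally centered Gaussian with variance at most $1/(nk)$. A net argument gives $\EE\|EP\|^2\le Cd/(nk)$. Moreover $\pm(ZE^T+EZ^T)\preceq\frac1{20}ZZ^T+20\|EP\|^2I$. So there is $\tau_1\ge0$ with $\EE\tau_1\le C\tau$ such that
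\begin{equation}\label{eq:sandwich}
\frac1{nk}\sum_tY_t\bar x_t\bar x_t^T-\tau_1I\preceq\tilde\Sigma\preceq2ZZ^T+\tau_1I,\qquad Y_t=b_t(0.95R_t^2-1).
\end{equation}

The trace of $2ZZ^T$ is at most $L=\frac2{nk}\sum_tR_t^2$. Put $\tau_2=(L-4)_+$. Since $\tau_2\le(L-2)^2/8$, we have $\EE\tau_2\le1/(nk)$. Scaling $2ZZ^T$ down to trace at most $4$ gives a candidate for $M$. Hence $\tilde\Sigma\preceq M+(\tau_1+\tau_2)I$.

For the left side of~\eqref{eq:sandwich}, we claim that $\EE e^{-\theta Y_t}\le e^{-\theta ck\|x_t\|^2}$, with universal $\theta,c>0$ in each of the two splitting regimes.

If $k\ge64$, then $Y_t\ge k\|x_t\|^2/8$ when $R_t^2\ge k/2$, and $Y_t\ge-\|x_t\|^2$ otherwise. By (D6) and Jensen's inequality,
\[
\EE e^{-Y_t}\le\left(e^{-k/8}+e^{1-k/16}\right)^{\|x_t\|^2}\le e^{-k\|x_t\|^2/32}.
\]
If $k=1$, Gaussian integration by parts gives
\[
\EE\left[\min\{\|x_t\|^2R_t^2,1\}(R_t^2-1)\right]\ge2\|x_t\|^2\,\EE[R_t^21_{R_t<1}]\ge0.39\|x_t\|^2 .
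\]
So $\EE Y_t\ge\frac12(0.39-0.15)\|x_t\|^2$. Also $Y_t\ge-1$ and $\EE Y_t^2\le C\|x_t\|^2$. The inequality $e^{-u}\le1-u+u^2$ for $u\ge-1$ proves the claim for small $\theta$.

By the claim and (D3), $\EE\tr\exp(\theta\sum_t(ck\|x_t\|^2-Y_t)\bar x_t\bar x_t^T)\le d$. Therefore $c\Sigma\preceq\frac1{nk}\sum_tY_t\bar x_t\bar x_t^T+\tau_3I$ for some $\tau_3\ge0$ with $\EE\tau_3\le\log(d+1)/(\theta nk)\le C\tau$. Take $\hat\tau=2\tau_1+\tau_2+\tau_3$. \qed

\subsection{Proof of Lemma~\ref{lem:agg}}

It suffices to compare one run with $\frac1n\sum_{t\in\mathcal I}f(U^Tx_t)$. Condition on the bits and on the measurements used in stage one. The measurements used in stage two are independent of these. For a standard Gaussian $\Xi\in\RR^{d\times q}$, (D4) gives
\[
\epsilon\sqrt{\log|\Ucal_0|}\le C\,\EE\|M^{1/2}\Xi\|_*\le C\sqrt q\sqrt{q\tr M}\le Cq .
\]
So there are at most $e^{CH}$ pairs $(f,U)\in\Fcal_0\times\Ucal_0$.

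By~\eqref{eq:bp}, $f(U^Tz_t)-f(U^Tx_t)$ has sub-exponential norm at most $C\sqrt{q/k}\le C\sigma$. Hence $T^{(t)}_{f,U}-f(U^Tz_t)$ has second moment at most $C\sigma^2$, and clipping changes its mean by at most $C\sigma\sqrt{H/n}$. The bias of~\eqref{eq:F} is thus at most $\epsilon+C\sigma\sqrt{H/n}$.

Apply (D1) with $v=b=C\sigma$ to the centered terms $f(U^Tz_t)$. Apply it with $v=C\sigma$ and $b=2\sigma\sqrt{n/H}$ to the centered clipped terms. Since $H\le n$, the expected maximal fluctuation is at most $C\sigma\sqrt{H/n}$.

Finally, if $U\in\Ucal$ is rounded to $U'\in\Ucal_0$, Lemma~\ref{lem:env} gives
\[
\frac1n\sum_t\|(U-U')^Tx_t\|\le\|\Sigma^{1/2}(U-U')\|_F\le C(\epsilon+\sqrt{q\hat\tau}).
\]
Taking expectations completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:factor}}

Put $Z=\sum_tg_tu_t^T/\sqrt r$. Given the seed and all $(u_t,w_t)$, the projection $\hat P$ is fixed, and $S$ has a Gaussian density with logarithmic gradient $Z-S$. The map $S\mapsto\hat PS$ has divergence $r^2$, so integration by parts gives
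\[
\EE\|\hat PS\|_F^2=r^2+\EE\langle Z,\hat PS\rangle .
\]
Since $\hat PS$ is a function of $(\Pi,S)$, it follows that $\EE\|\hat PS\|_F^2\le2r^2+J$, where
\[
J=\EE\left\|\EE[Z\mid\Pi,S]\right\|_F^2=\frac1r\sum_t\EE\left\|\EE[g_tu_t^T\mid\Pi,S]\right\|_F^2 .
\]
The cross terms vanish by Fact~\ref{fact:post}. Indeed, given $S$, the protocol measures the independent vectors $\gamma_t=(u_t,g_t)$ linearly, and $\EE g_tu_t^T=0$.

It remains to bound each summand by $Cm\min\{m,r\}$. By Jensen's inequality, we may also condition on all the other vectors $\gamma_{t'}$. The protocol then makes at most $m$ adaptive measurements of a single $\gamma=(u,g)$. We may assume that it makes exactly $m$ orthonormal ones, whose span has projection $P$.

Let $\EE_0$ refer to the unconditioned law $\gamma\sim\Ncal(0,I)$, and write $v=P\gamma=(v_u,v_g)$. By Fact~\ref{fact:post}, $\|v\|^2\sim\chi^2_m$, $v_u=\EE_0[u\mid\Pi]$, and $\EE_0[gu^T\mid\Pi]=v_gv_u^T-P_{gu}$, where $P_{gu}$ is a block of $P$. Thus $\EE_0\|v_g\|^4\le3m^2$ and $\EE_0\|v_u\|^4\le3\min\{m,r\}^2$, so
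\[
\EE_0\left\|\EE_0[gu^T\mid\Pi]\right\|_F^2\le6m\min\{m,r\}+2m .
\]

Let $\mathcal A=\{\|u\|^2\le2r\}$ and $p=\PP_0(\mathcal A\mid\Pi)$. For $\|L\|_F=1$, the Poincar\'e inequality gives $\operatorname{Var}_0(g^TLu\mid\Pi)\le\|v\|^2+2$. Hence
\[
\left\|\EE_0[gu^T\mid\Pi,\mathcal A]-\EE_0[gu^T\mid\Pi]\right\|_F^2\le(\|v\|^2+2)/p .
\]
After conditioning on $\mathcal A$, the transcript has density $p/\PP_0(\mathcal A)\le2p$ relative to $\PP_0$. The summand is therefore at most $4(6m\min\{m,r\}+2m)+4(m+2)$. \qed

\subsection{Proof of Lemma~\ref{lem:frame}}

Draw $V$ uniformly. Let the data be i.i.d.\ from $Q_V$ under $\PP_1$, and standard Gaussian and independent of $V$ under $\PP_0$. Put $\varphi_0=\EE\varphi(s)$, and let $\hat V$ maximize $|\hat F(W)-\varphi_0|$. Let $\mathcal E$ be the event that one of $P_1,\dots,P_n,\hat V\hat V^T$ sees $V$. For small $c_0$, inequality~\eqref{eq:rare} gives $\PP_0(\mathcal E)\le e^{-c'D}$ with a universal $c'>0$.

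Given $V$, stop the protocol just before the first query that would make some $P_t$ see $V$. The stopped transcript $\Pi'$ and $V$ determine whether $\mathcal E$ occurs. Fix $V$. By Fact~\ref{fact:post}, the likelihood ratio of $\Pi'$ is $\prod_t\lambda_t$, where $\lambda_t=\EE_0[h(V^T\gamma_t)\mid\Pi']$. Because of the stopping rule, $|\lambda_t-1|\le\eta$. Moreover $\EE_1[1/\lambda_t]=\EE_0\prod_{t'\ne t}\lambda_{t'}=1$. So the KL divergence of the stopped transcripts is
\[
\sum_t\EE_1\log\lambda_t\le\sum_t\EE_1(\lambda_t-1)=\sum_t\EE_1\frac{(\lambda_t-1)^2}{\lambda_t}\le2n\eta^2 .
\]
Average over $V$ and apply data processing to $1_{\mathcal E}$. Since $D\ge1/c_0$, for small $c_0$ we get
\[
\PP_1(\mathcal E)\le\frac{2n\eta^2+\log2}{c'D}\le\frac14 .
\]
By~\eqref{eq:rare}, the event $\mathcal V=\{\max_t\|\gamma_t\|\le2\sqrt D\}$ has $\PP_1(\mathcal V)\ge3/4$. Likewise $\EE_1\|\gamma_t\|^2\le4D+3^q\sqrt3\,De^{-D/4}\le5D$.

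Let $\Phi(W)=\int\varphi(W^T\gamma)\,dQ_V$, so that $|\Phi(V)-\varphi_0|=\Delta$. Outside $\mathcal E$, inequality~\eqref{eq:blind} and the Poincar\'e inequality give $|\Phi(\hat V)-\varphi_0|\le\eta\,\EE|\varphi(s)-\varphi_0|\le\eta$. The definition of $\hat V$ then forces $\sup_W|\hat F(W)-\Phi(W)|\ge(\Delta-\eta)/2$. Since $\PP_1(\mathcal V\setminus\mathcal E)\ge1/2$,
\[
\EE_1\Big[1_{\mathcal V}\sup_W|\hat F(W)-\Phi(W)|\Big]\ge\frac{\Delta-\eta}4 .
\]
By (D5), replacing $\Phi$ by its empirical version costs at most $Cq\sqrt{D/n}$. \qed

\subsection{Proof of Lemma~\ref{lem:lattice}}

Let $v_q\le(2\pi e/q)^{q/2}$ be the volume of the unit ball. By the Minkowski--Hlawka theorem~\cite{cs}, $\RR^q$ has a lattice packing of density at least $2^{-q}$. So there is a lattice $\Lambda^*$ with minimum distance $\omega$ and covolume at most $v_q\omega^q$. The lattice $\Lambda=\{v:v^T\xi\in2\pi\mathbb Z\text{ for all }\xi\in\Lambda^*\}$ then has covolume at least $(2\pi/\omega)^q/v_q$.

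Let $\varphi$ be the distance to $\Lambda$, and let $\bar\varphi$ be its mean on the torus $\RR^q/\Lambda$. The fraction of the torus on which $\varphi\le r$ is at most $v_q^2(r\omega/2\pi)^q\le(er\omega/q)^q$. Taking $r=q/(2e\omega)$ shows that $\bar\varphi\ge q/(4e\omega)$. Averaging $\varphi(v)\le\varphi(w)+\varphi(v-w)$ over $w$ shows that $\varphi\le2\bar\varphi$.

At most $(2j+3)^q\le5^{jq}$ points of $\Lambda^*$ have norm in $[j\omega,(j+1)\omega)$, for $j\ge1$. Hence
\[
\theta:=\sum_{\xi\in\Lambda^*\setminus\{0\}}e^{-\|\xi\|^2/8}\le\sum_{j\ge1}5^{jq}e^{-j^2\omega^2/8}\le2e^{-\omega^2/16}\le\frac1{10}.
\]
For $\Gamma\succeq I/2$, consider the density of $v+\Gamma s$ modulo $\Lambda$, relative to the uniform law on the torus. Its Fourier series shows that it lies in $[1-\theta,1+\theta]$.

Let $\mathcal C$ be the Voronoi cell of $\Lambda$ and put $h_0=2^q1_{\Lambda+\mathcal C/2}$. By scaling, $h_0$ has mean $1$ on the torus and $\varphi h_0$ has mean $\bar\varphi/2$. Set $h=h_0/\EE h_0(s)\le3^q$. Then $|\EE h(v+\Gamma s)-1|\le2\theta/(1-\theta)\le\eta$, and
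\[
\EE\varphi(s)(1-h(s))\ge(1-\theta)\bar\varphi-\frac{1+\theta}{1-\theta}\cdot\frac{\bar\varphi}2\ge\frac{\bar\varphi}4 .
\]
This proves the lemma. \qed

\end{document}
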